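\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}[theor]{Proposition}
\newtheorem{lema}[theor]{Lemma}
\newtheorem{defi}[theor]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\K{\mathcal{K}}
\def\V{\mathcal{V}}
\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\e{\varepsilon}
\def\ox{\bar x}
\def\ou{\bar u}
\def\var{\operatorname{var}}
\def\spn{\operatorname{span}}

\begin{document}
\title{A Sharp Stability Threshold for Discrete Approximations of Controlled Sweeping Processes with Delays in State and Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Mordukhovich, Nguyen, Nguyen, Ortiz-Robinson and R\'ios approximated feasible pairs of a time-delayed sweeping process strongly in $W^{1,2}\times L^2$. Their theorem needs a fixed polyhedron, a control of bounded variation, and error terms in the discrete dynamics. We obtain strong approximation for all measurable controls, without error terms and with an estimate, for processes of neutral type, whose Lipschitzian perturbation also depends on a delayed velocity $\dot x(\tau(t))$. The sets $C(t)\subset\R^n$ are prox-regular, Lipschitz in time, and polyhedral in local $C^{1,1}$ coordinates. Let $\kappa$ be the Lipschitz constant in the velocity, and let $\dot\tau\ge c$ with $0<c\le1$. The result holds if the velocity delay never vanishes, or if $\kappa(1+\Lambda)<c$, where $\Lambda$ is determined by the tangent cones. The bound is sharp for $c<1$ and every fixed set of this class that is the closure of its interior: if $\kappa(1+\Lambda)>c$, then uniqueness and approximability fail for some data. We also approximate local minimizers of a continuous Mayer cost without relaxation. When $\kappa>0$, this requires the ratio of the control step to the state step to tend to infinity, and that requirement cannot be dropped.

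\section{Introduction}

A discretization of a control problem is useful when it reproduces all feasible motions and creates no artificial ones. We study these two properties for the {\em sweeping process} $\dot x(t)\in-N_{C(t)}(x(t))$ of Moreau \cite{moreau} under controlled perturbations with delay.

Strong discrete approximations of undelayed sweeping processes were constructed in \cite{cmn} for polyhedra and controls of bounded variation (BV). For prox-regular sets given by smooth inequalities, \cite{cao1} and \cite[Theorem~5.2]{cao2} treat undelayed processes whose control and velocity are both BV; the latter states the $W^{1,2}$ rate $O(h^{1/2})$. Volterra perturbations with $W^{1,2}$ controls are studied in \cite{bhm}, and well-posedness under perturbations depending on the history of the state in \cite{gtv}. The closest work is \cite{source}, where the perturbation contains $x(t-\delta(t))$ with a nonincreasing delay $\delta$. Its central result \cite[Theorem~3.3]{source} concerns a fixed polyhedron. It approximates a feasible pair with a BV control by solutions of discrete inclusions with added error terms, which depend on that pair. Convergence of discrete optimal solutions to relaxed local minimizers is then addressed in \cite[Theorem~4.4]{source}.

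Here we consider, on $I:=[0,T]$, the {\em controlled sweeping process of neutral type}
\begin{equation}\tag{$\mathcal P$}
\begin{aligned}
\dot x(t)&\in-N_{C(t)}(x(t))+g\big(t,x(t),x(t-\delta(t,x(t),u(t))),\dot x(\tau(t)),u(t)\big)\quad\mbox{a.e. }t\in I,\\
x(t)&\in C(t)\ \mbox{ on }I,\qquad x=\phi\ \mbox{ on }[-\Delta,0],\qquad u(t)\in U\ \mbox{ a.e. }t\in I.
\end{aligned}
\end{equation}
A pair $(x,u)$ is {\em feasible} if $x$ is absolutely continuous, $u$ is measurable, and $(\mathcal P)$ holds. The system of \cite{source} corresponds to $\delta=\delta(t)$ and to $g$ independent of the velocity. Discrete approximations of Lipschitzian neutral inclusions were developed in \cite{mw}; we know of no counterpart for sweeping processes. The new difficulty is that the constraint can amplify an error in the velocity, which then returns through $g$. Near a time where $\tau(t)=t$, this can happen infinitely often.

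Throughout, $N_S$ is the proximal normal cone, $d_S$ the distance function, and $\B$ the closed unit ball. A closed set $S$ is {\em $r$-prox-regular} if
\begin{equation}\label{prox}
\langle\xi,y-x\rangle\le\frac{|\xi|}{2r}|y-x|^2\quad\mbox{for all }x,y\in S,\ \xi\in N_S(x).
\end{equation}
The projection $\Pi_S$ is then single-valued and continuous on $\{d_S<r\}$, and $N_S$ agrees with the limiting normal cone \cite{prt}. Our assumptions on the moving set are as follows.

{\bf(C1)} The sets $C(t)\ne\R^n$ are nonempty, closed and $r$-prox-regular, and $|d_{C(t)}(y)-d_{C(s)}(y)|\le\mu|t-s|$ for all $y\in\R^n$ and $s,t\in I$.

{\bf(C2)} For each $t_*\in I$ and $x_*\in C(t_*)$, there are a polyhedral convex cone $\K\subset\R^n$ and a $C^{1,1}$ mapping $\Psi$ from a neighborhood of $(t_*,x_*)$ to $\R^n$ such that $\Psi(t_*,x_*)=0$, $\nabla_x\Psi(t_*,x_*)={\rm Id}$, and
$$
x\in C(t)\iff\Psi(t,x)\in\K\qquad\mbox{for }(t,x)\in I\times\R^n\mbox{ near }(t_*,x_*).
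$$

Every fixed polyhedron satisfies (C2). So does every moving set, convex or not, given by finitely many $C^{1,1}$ inequalities whose active gradients in $x$ are linearly independent. In (C2), $\K$ is the tangent cone to $C(t_*)$ at $x_*$, and the change of coordinates rule \cite[Exercise~6.7]{rw} gives
\begin{equation}\label{chart}
N_{C(t)}(x)=\nabla_x\Psi(t,x)^{\top}N_\K(\Psi(t,x))\quad\mbox{wherever $\nabla_x\Psi$ is invertible}.
\end{equation}

The amplification is measured by the following constant. For a nonempty face $F$ of $\K$, let $Q_F$ be the orthogonal projection onto $\spn F$. A {\em chain} is a finite sequence $z_0,\dots,z_k$ with $z_j=Q_{F_j}z_{j-1}$ for some faces $F_j$; its length is $\sum_j|z_j-z_{j-1}|$. Let $\ell_\K(z)$ be the supremum of the lengths of chains starting at $z$, and put
$$
\Lambda(\K):=\sup_{|z|\le1}\ell_\K(z),\qquad\Lambda:=\sup\big\{\Lambda(\K)\;\big|\;\K\mbox{ is a tangent cone to some }C(t)\big\}.
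$$
Since $C(t)$ has a boundary point, $\Lambda\ge1$. Smooth domains have $\Lambda=1$, and the orthant has $\Lambda=\sqrt n$.

Section~2 proves well-posedness of $(\mathcal P)$ for Lipschitzian data when the velocity delay is positive or a smallness condition involving $\Lambda$ holds. Section~3 contains the main result, Theorem~\ref{main}, on {\em strong approximation of every feasible pair} under the same assumptions. Section~4 deals with local minimizers. Section~5 shows in what sense the smallness condition is {\em sharp}, and Section~6 lists the cases left open.

\section{Well-Posedness of Neutral Sweeping Processes}

Along with (C1) and (C2), the {\em standing assumptions} of Sections~2--4 are these.

{\bf(H1)} $U\subset\R^d$ is nonempty and compact, $\Delta>0$, $\phi$ is $M_0$-Lipschitz, and $x_0:=\phi(0)\in C(0)$.

{\bf(H2)} $g(t,x,y,w,u)$ is continuous. On bounded sets, it is Lipschitz in $(t,x,y)$ uniformly in $(w,u)$. For some $\kappa,\beta\ge0$,
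$$
|g(t,x,y,w,u)-g(t,x,y,\tilde w,u)|\le\kappa|w-\tilde w|,\qquad|g(t,x,y,0,u)|\le\beta(1+|x|+|y|).
$$

{\bf(H3)} $\delta:I\times\R^n\times U\to[0,\Delta]$ is continuous. On bounded sets, it is Lipschitz in $(t,x)$ uniformly in $u$.

{\bf(H4)} $\tau$ is Lipschitz, $t-\Delta\le\tau(t)\le t$, and $\dot\tau\ge c$ a.e.\ for some $c\in(0,1]$.

{\bf(H5)} Either $\sigma:=\min_{t\in I}(t-\tau(t))>0$, or $\Lambda<\infty$ and $\kappa(1+\Lambda)<c$.

If $\kappa=0$, as in \cite{source}, we can take $\tau(t)=t-\Delta$, so (H4) and (H5) impose nothing.

The letter $K$ denotes constants that may change from line to line but do not depend on controls or meshes. We write $\|\cdot\|_p$ for the $L^p$ norm and
$$
\var(f;(a,b)):=\sup_{0<s<b-a}\frac1s\int_a^{b-s}|f(t+s)-f(t)|\,dt
$$
for the essential variation. It is lower semicontinuous in $L^1$ and equals the least pointwise variation of a representative of $f$. We always use such a representative.

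Given $h>0$ and $t_i:=ih$, Moreau's catching-up scheme is
\begin{equation}\label{catch}
x^{i+1}=\Pi_{C(t_{i+1})}(x^i+hf^i),\qquad v^i:=(x^{i+1}-x^i)/h.
\end{equation}
If $x^i\in C(t_i)$ and $h(|f^i|+\mu)<r$, the step is well defined and
\begin{equation}\label{step}
f^i-v^i\in N_{C(t_{i+1})}(x^{i+1}),\qquad|v^i-f^i|\le|f^i|+\mu.
\end{equation}
Let $x_h$ be the piecewise affine interpolant of the $x^i$, and let $f_h:=f^i$ on $[t_i,t_{i+1})$. The first lemma collects standard facts, which hold equally on subintervals of $I$.

\begin{lema}\label{basic}
For each $f\in L^1(I;\R^n)$, the problem $\dot x\in-N_{C(t)}(x)+f$, $x(0)=x_0$, has exactly one absolutely continuous solution. Its velocity $Sf:=\dot x$ satisfies $|Sf-f|\le|f|+\mu$ a.e. If $|f|,|f_h|\le M$, $h(M+\mu)<r$ and $x^0=x_0$, then
\begin{equation}\label{half}
|x_h(t)-x(t)|^2\le K\Big(h+\int_0^t|f_h-f|^2\Big),
\end{equation}
where $K$ depends on $M$.
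\end{lema}
{\bf Proof.} The first two assertions are \cite[Proposition~1]{ET}. Let $z:=x_h-x$ and $t\in(t_i,t_{i+1})$. The point $x_h(t)$ is within $Kh$ of both $x^{i+1}$ and $C(t)$, while $x(t)$ is within $\mu h$ of $C(t_{i+1})$. By \eqref{prox}, both $\langle f-\dot x,z\rangle$ and $\langle f_h-\dot x_h,-z\rangle$ are at most $K(h+|z|^2)$. Thus $\frac d{dt}|z|^2\le K(h+|z|^2)+|f_h-f|^2$, and Gronwall's inequality applies. \qed

\begin{lema}\label{gron}
Let $\theta,K\ge0$, where $\theta<1$ or $\sigma>0$. There are $\gamma>0$ and $\varrho<1$ with the following property. If $a\ge0$ and bounded measurable functions $D,\tilde D\ge0$, equal to zero for $t<0$, satisfy
$$
\tilde D(t)\le a+\theta D(\tau(t))+K\int_0^t(D+\tilde D)\quad\mbox{on }I,
$$
then $\|\tilde D\|_*\le2a+\varrho\|D\|_*$, where $\|D\|_*:=\sup_Ie^{-\gamma t}D(t)$. In particular, if $\tilde D=D$, then $\sup_ID$ is at most a fixed multiple of $a$.
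\end{lema}
{\bf Proof.} We have $(1-K/\gamma)\|\tilde D\|_*\le a+(\theta e^{-\gamma\sigma}+K/\gamma)\|D\|_*$. Choose $\gamma$ with $\theta e^{-\gamma\sigma}+2K/\gamma<1$. \qed

\medskip
Lipschitz continuity of $S$ in $L^1$ is known for fixed polyhedra \cite{dt,kv} and, locally, for smooth convex sets \cite{desch}. We need a discrete version for moving sets, with a precise constant. The use of a norm that decreases along projections comes from Krej\v c\'i and Vladimirov \cite{kv}. Boundedness of the lengths of chains is also known (see \cite{gt}); we include a proof.

\begin{lema}\label{cone}
For a polyhedral convex cone $\K$, we have $\Lambda(\K)<\infty$, the function $\ell_\K$ is a seminorm, and
\begin{equation}\label{para}
\ell_\K(X-\tilde X)+|\xi-\tilde\xi|\le\ell_\K(X-\tilde X+\xi-\tilde\xi)\quad\mbox{for }X,\tilde X\in\K,\ \xi\in N_\K(X),\ \tilde\xi\in N_\K(\tilde X).
\end{equation}
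\end{lema}
{\bf Proof.} We claim that each finite family $\mathcal Q$ of orthogonal projections admits $B\ge1$ such that its chains have squared length at most $B(|z_0|^2-|z_k|^2)$. For one projection, $B=1$ works. Suppose that $B'$ works for all proper subfamilies, and let $E$ be the intersection of the ranges. Components in $E$ affect neither side, so let the chain lie in $E^\perp$. There $\max_{Q\in\mathcal Q}|z-Qz|\ge\nu|z|$ for some $\nu\in(0,1]$.

Cut the chain into consecutive minimal blocks using all of $\mathcal Q$, followed by a remainder. Treating its last step separately, we see that a piece going from $y$ to $y'$ has squared length at most $2B'(|y|^2-|y'|^2)$. A full block visits every range, so its length is at least $\nu|y|$. Hence it has $|y'|\le\rho|y|$, where $\rho^2:=1-\nu^2/(2B')$. If there is no full block, $B'$ applies. Otherwise the total length is at most $\sqrt{2B'}|z_0|/(1-\rho)$, and $(1-\rho^2)|z_0|^2\le|z_0|^2-|z_k|^2$. This proves the claim. Thus $\ell_\K$ is a finite-valued supremum of seminorms.

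Let $z:=X-\tilde X+\xi-\tilde\xi$. The Lipschitz curve $s\mapsto\Pi_\K(\tilde X+\tilde\xi+sz)$, $0\le s\le1$, joins $\tilde X$ to $X$. Where it lies in the relative interior of a face $F$, it equals $Q_F(\tilde X+\tilde\xi+sz)$, so its derivative is $Q_Fz$ a.e.\ on that set. Therefore $X-\tilde X$ is a convex combination of the vectors $Q_Fz$. By definition, $\ell_\K(Q_Fz)+|z-Q_Fz|\le\ell_\K(z)$, and convexity gives \eqref{para}. \qed

\begin{lema}\label{key}
For each $R>0$ there are $L,K,h_0>0$ with the following property. Let $h\le h_0$, $s\ge0$ and $t_k+s\le T$. Let $x^i\in C(t_i)$ and $\tilde x^i\in C(t_i+s)$, $0\le i\le k$, have difference quotients $v^i,\tilde v^i$ with
$$
f^i-v^i\in N_{C(t_{i+1})}(x^{i+1}),\qquad\tilde f^i-\tilde v^i\in N_{C(t_{i+1}+s)}(\tilde x^{i+1}).
$$
If all of $x^i,\tilde x^i,v^i,\tilde v^i,f^i,\tilde f^i$ lie in $R\B$, then $z^i:=x^i-\tilde x^i$ satisfies
\begin{equation}\label{keyest}
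h\sum_{i<k}|v^i-\tilde v^i|\le Lh\sum_{i<k}|f^i-\tilde f^i|+K\Big(s+|z^0|+h\sum_{i<k}|z^i|\Big).
\end{equation}
When $\Lambda<\infty$, any $L>1+\Lambda$ can be used.
\end{lema}
{\bf Proof.} Fix $\e\in(0,1/2)$, and let $\Gamma:=\{(t,x)\mid t\in I,\ x\in C(t)\cap R\B\}$. Cover this compact set by finitely many open balls $O_\alpha$ centered in $\Gamma$, so small that the chart $(\Psi_\alpha,\K_\alpha)$ at the center is valid on the doubled ball and satisfies there
$$
|\nabla_x\Psi_\alpha-{\rm Id}|\le\e_\alpha:=\e/(3+6\Lambda_\alpha),\qquad\Lambda_\alpha:=\Lambda(\K_\alpha).
$$
Extend $\Psi_\alpha$ from the doubled ball to a Lipschitz mapping on $\R^{1+n}$. Let $\rho$ be the smallest radius, and let $\{\chi_\alpha\}$ be a Lipschitz partition of unity on $\Gamma$ subordinate to $\{O_\alpha\}$. Put $P^i:=(t_i,x^i)$, $\tilde P^i:=(t_i+s,\tilde x^i)$, and
$$
d^i:=s+|z^i|,\qquad Z^i_\alpha:=\Psi_\alpha(P^i)-\Psi_\alpha(\tilde P^i),\qquad V^i:=\sum_\alpha\chi_\alpha(P^i)\,\ell_{\K_\alpha}(Z^i_\alpha).
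$$
Then $0\le V^i\le Kd^i$. With $e:=z^{i+1}-z^i$ and $q:=h(f^i-\tilde f^i)$, we claim that for small $h$,
\begin{equation}\label{lyap}
V^{i+1}-V^i+(1-2\e)|e|\le\big(1+\max_\alpha\Lambda_\alpha+\e\big)|q|+Khd^i.
\end{equation}
Summation then proves the lemma with $L=(1+\max_\alpha\Lambda_\alpha+\e)/(1-2\e)$.

The left side of \eqref{lyap} is at most $Kh$, which settles the case $d^i>\rho/2$. Let $d^i\le\rho/2$ and $(1+R)h\le\rho/2$. If $\chi_\alpha(P^i)>0$, then $P^i,\tilde P^i,P^{i+1},\tilde P^{i+1}$ all lie in the doubled ball. Fix such an $\alpha$, and omit it from $\Psi,\K,Z$.

For $j=i,i+1$ we have $Z^j=A^j(-s,z^j)$, where $A^j$ is the mean of the full Jacobian $\nabla\Psi$ over the segment $[\tilde P^j,P^j]$. Since $|A^{i+1}-A^i|\le Kh$,
$$
|Z^{i+1}-Z^i-e|\le\e_\alpha|e|+Khd^i.
$$
By \eqref{chart}, $h(f^i-v^i)=\nabla_x\Psi(P^{i+1})^\top\xi$ with $\xi\in N_\K(\Psi(P^{i+1}))$ and $|\xi|\le4Rh$. Define $\tilde\xi$ likewise and put $\zeta:=\xi-\tilde\xi$. Subtraction gives $|q-e-\nabla_x\Psi(P^{i+1})^\top\zeta|\le Khd^{i+1}$, and hence
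$$
|\zeta-(q-e)|\le2\e_\alpha|q-e|+Kh(d^i+|e|).
$$
For small $h$, the right sides of the last two displays are at most $E:=3\e_\alpha(|q|+|e|)+Khd^i$. Now \eqref{para} yields
$$
\ell_\K(Z^{i+1})+|e|-|q|-E\le\ell_\K(Z^{i+1})+|\zeta|\le\ell_\K(Z^{i+1}+\zeta)\le\ell_\K(Z^i)+\Lambda_\alpha(|q|+2E).
$$
Here $(1+2\Lambda_\alpha)E\le\e(|q|+|e|)+Khd^i$. Multiply by $\chi_\alpha(P^i)$ and sum over $\alpha$. Replacing $\chi_\alpha(P^i)$ by $\chi_\alpha(P^{i+1})$ in the first term costs at most $Khd^{i+1}\le Khd^i+\e|e|$ for small $h$. This gives \eqref{lyap}. \qed

\begin{lema}\label{cont}
Let $M\ge\mu$, and take $L$ from Lemma~{\rm\ref{key}} with $R:=|x_0|+3M(1+T)$. If $|f|,|\tilde f|\le M$ and $D(t):=\int_0^t|Sf-S\tilde f|$, then for $0<t\le T$,
\begin{equation}\label{contest}
D(t)\le L\int_0^t|f-\tilde f|+K\int_0^tD,\qquad\var(Sf;(0,t))\le L\var(f;(0,t))+K.
\end{equation}
\end{lema}
{\bf Proof.} Let $x,\tilde x$ be the solutions, let $s\ge0$ and $t+s\le T$, and put $z:=x-\tilde x(\cdot+s)$. Run \eqref{catch} with $h=t/k$ on $[0,t]$ from $x_0$ and on $[s,s+t]$ from $\tilde x(s)$, using the cell averages of $f$ and $\tilde f$. These averages converge in $L^2$, so the interpolants converge uniformly by \eqref{half}. Length is lower semicontinuous under uniform convergence, and so \eqref{keyest} gives
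$$
\int_0^t|\dot z|\le L\int_0^t|f-\tilde f(\cdot+s)|+K\Big(s+|z(0)|+\int_0^t|z|\Big).
$$
The first estimate follows with $s=0$. For the second, take $\tilde f=f$, replace $t$ by $t-s$, use $|z|\le3Ms$, and divide by $s$. \qed

\medskip
Well-posedness now follows from a weighted contraction argument for velocities, of the kind used for quasivariational inequalities in \cite{bks}.

\begin{theor}\label{wp}
Under the standing assumptions, each measurable control $u:I\to U$ generates exactly one solution $x^u$ of $(\mathcal P)$. All these solutions have a common Lipschitz constant $M$, and
\begin{equation}\label{dep}
\|\dot x^u-\dot x^{\tilde u}\|_1\le K\int_0^T\omega(|u-\tilde u|).
\end{equation}
Here $\omega$ is a continuous, concave, nondecreasing function with $\omega(0)=0$, determined by the data. If $g$ and $\delta$ are Lipschitz in $u$ on bounded sets, we can take $\omega(s)=s$.
\end{theor}
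{\bf Proof.} For later use we let the velocity history vary independently of $\phi$. Call $\psi\in L^\infty([-\Delta,0];\R^n)$ {\em admissible} if $|\psi|\le M_0$; no constant below depends on $\psi$. For $v\in L^1(I;\R^n)$, let $v^\psi$ be its extension by $\psi$. Let $x_v(t):=x_0+\int_0^tv$ on $I$ and $x_v:=\phi$ on $[-\Delta,0]$. Define
$$
G(t,v,w,u):=g\big(t,x_v(t),x_v(t-\delta(t,x_v(t),u)),w,u\big),\qquad\F_{u,\psi}v:=S\big[G(\cdot,v,v^\psi\circ\tau,u)\big].
$$
Since $\tau$ is bi-Lipschitz, $v^\psi\circ\tau$ is well defined a.e., and
\begin{equation}\label{cov}
\int_0^t|y\circ\tau|\le\frac1c\int_{-\Delta}^{\tau(t)}|y|\quad\mbox{for }y\in L^1(-\Delta,T).
\end{equation}
The velocities of solutions to $(\mathcal P)$ are exactly the fixed points of $\F_{u,\dot\phi}$ in $L^1$.

{\bf Step~1:} {\em An invariant set}. With $\beta_1:=\mu+4\beta(1+\|\phi\|_\infty)$, assumption (H2) gives
\begin{equation}\label{growth}
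2|G(t,v,w,u)|+\mu\le\beta_1\Big(1+\int_0^t|v|\Big)+2\kappa|w|.
\end{equation}
By (H5) and $\Lambda\ge1$, either $\sigma>0$ or $2\kappa<c\le1$. Choose $\gamma_1>0$ with $\beta_1/\gamma_1+2\kappa e^{-\gamma_1\sigma}<1$. For large $b_0$, the function $b(t):=b_0e^{\gamma_1t}$ satisfies $b\ge M_0$ on $[-\Delta,T]$ and
\begin{equation}\label{major}
\beta_1\Big(1+\int_0^tb\Big)+2\kappa b(\tau(t))\le b(t)\quad\mbox{on }I.
\end{equation}
Set $M:=b(T)$ and $\V:=\{v\in L^1\mid|v|\le b\mbox{ a.e.}\}$. By Lemma~\ref{basic}, $\F_{u,\psi}$ maps $\V$ into itself, and the perturbations involved are bounded by $M$. Fix $R$ and $L$ as in Lemma~\ref{cont}, and put
$$
\theta:=L\kappa/c.
$$
If $\sigma=0$, we choose $L$ so that $\theta<1$, as (H5) allows. Thus Lemma~\ref{gron} applies with this $\theta$.

{\bf Step~2:} {\em Contraction}. For $v\in\V$, the arc $x_v$ is $M$-Lipschitz on $[-\Delta,T]$. Let $\omega$ be a common concave modulus of continuity in $u$ for $g$ and $\delta$ on the relevant compact sets. For $v,\tilde v\in\V$, $w,\tilde w\in M\B$ and $t\le\tilde t$, we get
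\begin{equation}\label{G}
|G(t,v,w,u)-G(\tilde t,\tilde v,\tilde w,\tilde u)|\le\kappa|w-\tilde w|+K\Big(\tilde t-t+\omega(|u-\tilde u|)+\max_{[0,t]}|x_v-x_{\tilde v}|\Big).
\end{equation}
By \eqref{contest}, \eqref{cov} and \eqref{G}, the functions $D(t):=\int_0^t|v-\tilde v|$ and $\tilde D(t):=\int_0^t|\F_{u,\psi}v-\F_{\tilde u,\tilde\psi}\tilde v|$ satisfy the hypothesis of Lemma~\ref{gron} with $a=K\int_0^T\omega(|u-\tilde u|)+\theta\|\psi-\tilde\psi\|_1$. The distance $\|D\|_*$ is equivalent to $\|v-\tilde v\|_1$. Hence $\F_{u,\psi}$ is a contraction of the complete space $\V$, and its fixed point $v_{u,\psi}$ satisfies
\begin{equation}\label{dep2}
\|v_{u,\psi}-v_{\tilde u,\tilde\psi}\|_1\le K\Big(\int_0^T\omega(|u-\tilde u|)+\kappa\|\psi-\tilde\psi\|_1\Big).
\end{equation}

{\bf Step~3:} {\em There are no other solutions}. Let $v\in L^1$ be any fixed point, and let $y:=(|v|-b)^+$, extended by zero to $t<0$. Lemma~\ref{basic}, \eqref{growth} and \eqref{major} give $y(t)\le\beta_1\int_0^ty+2\kappa y(\tau(t))$. So $D(t):=\int_0^ty$ satisfies $D(t)\le(2\kappa/c)D(\tau(t))+\beta_1\int_0^tD$. By Lemma~\ref{gron}, $D=0$, that is, $v\in\V$. \qed

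\section{Discrete Approximations of Neutral Sweeping Processes}

Let $h=T/m$. A {\em discrete control} $u_h$ takes a constant value $u^i\in U$ on each $[t_i,t_{i+1})$. Its {\em discrete trajectory} $x_h$ equals $\phi$ on $[-\Delta,0]$ and is computed by \eqref{catch} from $x^0=x_0$ with
\begin{equation}\label{scheme}
f^i:=g\big(t_i,x^i,x_h(t_i-\delta(t_i,x^i,u^i)),w^i,u^i\big),\qquad w^i:=\frac{x_h(\tau(t_i))-x_h(\tau(t_{i-1}))}{\tau(t_i)-\tau(t_{i-1})},\quad w^0:=0.
\end{equation}
Each step uses only $x_h$ on $[-\Delta,t_i]$, even if the delays vanish. The scheme does not refer to the pair being approximated. Define
$$
\Sigma(u_h):=\sum_{i=1}^{m-1}\omega(|u^i-u^{i-1}|),\qquad e_\phi(h):=\inf\big\{\|\dot\phi-\psi\|_1+h\var\psi\;\big|\;\psi\mbox{ admissible and BV}\big\}.
$$
Density of step functions gives $e_\phi(h)\to0$ as $h\to0$, and $e_\phi(h)=O(h)$ if $\dot\phi$ is BV.

\begin{lema}\label{bv}
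Let $u_h$ be a discrete control, let $\psi$ be admissible and BV, and put $W:=1+\Sigma(u_h)+\kappa\var\psi$. Then $\hat v:=v_{u_h,\psi}$ and $\hat f:=G(\cdot,\hat v,\hat v^\psi\circ\tau,u_h)$ satisfy
$$
\var\hat v+\var\hat f+\kappa\var\hat v^\psi\le KW.
$$
\end{lema}
{\bf Proof.} Let $v\in\V$ be BV, and let $D_v(t):=\var(v;(0,t))$, with $D_v(t):=0$ for $t\le0$. Since $\tau$ is increasing and $\omega$ is subadditive, \eqref{G} implies
\begin{equation}\label{varf}
\var\big(G(\cdot,v,v^\psi\circ\tau,u_h);(0,t)\big)\le K\big(T+\Sigma(u_h)\big)+\kappa\big(\var\psi+2M+D_v(\tau(t))\big).
\end{equation}
Let $v_0:=0$ and $v_{k+1}:=\F_{u_h,\psi}v_k$. By \eqref{contest} and $L\kappa\le\theta$, we have $D_{v_{k+1}}\le KW+\theta D_{v_k}\circ\tau$. Iterating Lemma~\ref{gron} bounds $\var v_k$ by $KW$ uniformly in $k$. Since $v_k\to\hat v$ in $L^1$, the same bound holds for $\hat v$. The other two bounds follow from \eqref{varf} and $\var\hat v^\psi\le\var\psi+2M+\var\hat v$. \qed

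\medskip
We come to the main result.

\begin{theor}\label{main}
Assume {\rm(C1)}, {\rm(C2)} and {\rm(H1)--(H5)}. There are $h_0,K>0$, depending only on the data, such that the following hold for $h=T/m\le h_0$ and every feasible pair $(\ox,\ou)$.

{\bf(i)} Each discrete control $u_h$ has a unique discrete trajectory $x_h$. It is $M$-Lipschitz, and
$$
x_h(t_{i+1})\in C(t_{i+1}),\qquad\dot x_h(t)\in-N_{C(t_{i+1})}(x_h(t_{i+1}))+f^i\quad\mbox{on }(t_i,t_{i+1}).
$$

{\bf(ii)} For each discrete control,
\begin{equation}\label{error}
\|\dot x_h-\dot\ox\|_1\le K\Big(h+\kappa e_\phi(h)+h\Sigma(u_h)+\int_0^T\omega(|u_h-\ou|)\Big).
\end{equation}

{\bf(iii)} There are discrete controls with $u_h\to\ou$ a.e.\ and in $L^p$ for all $1\le p<\infty$. Whenever $u_h\to\ou$ in $L^1$ as $h\to0$, we have $x_h\to\ox$ strongly in $W^{1,p}(I;\R^n)$ for all such $p$.

{\bf(iv)} Suppose that $g$ and $\delta$ are Lipschitz in $u$ on bounded sets, and that $\ou$ and $\kappa\dot\phi$ are BV. Then the controls can be chosen so that $\|\dot x_h-\dot\ox\|_p+\|u_h-\ou\|_p=O(h^{1/p})$ for $1\le p<\infty$.
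\end{theor}
{\bf Proof.} Take $h_0$ from Lemma~\ref{key}, and reduce it so that $h_0M<r$.

{\bf Step~1:} {\em Discrete bounds}. Suppose that $|v^j|\le b(t_j)$ for $j<i$. Then $|\dot x_h|\le b$ on $[-\Delta,t_i]$, and so $|w^i|\le b(\tau(t_i))$. By \eqref{growth} and \eqref{major}, $2|f^i|+\mu\le b(t_i)$. Thus the next step is well defined, and \eqref{step} gives $|v^i|\le b(t_i)$. This proves (i). It also shows that $v_h:=\dot x_h|_I\in\V$ and that $f^i=G(t_i,v_h,w^i,u^i)\in M\B$.

{\bf Step~2:} {\em A comparison sequence}. Take $\psi,W,\hat v,\hat f$ as in Lemma~\ref{bv}, and let $\hat x:=x_{\hat v}$. We use the interpolation device of \cite{cmn,source}, but apply it to $\hat x$ in place of $\ox$. Put
$$
\hat v^i:=\frac{\hat x(t_{i+1})-\hat x(t_i)}h,\qquad\hat f^i:=\hat v^i+\lim_{t\uparrow t_{i+1}}\big(\hat f(t)-\hat v(t)\big).
$$
We have $\hat f(t)-\hat v(t)\in N_{C(t)}(\hat x(t))$ a.e. Passing to the limit in \eqref{prox} and using (C1) gives $\hat f^i-\hat v^i\in N_{C(t_{i+1})}(\hat x(t_{i+1}))$. Also $|\hat f^i|\le3M$. Estimating by the variations on each cell, we obtain
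\begin{equation}\label{consist}
\sum_i\int_{t_i}^{t_{i+1}}\big(|\hat v^i-\hat v|+|\hat f^i-\hat f|\big)\le KhW.
\end{equation}

{\bf Step~3:} {\em The delayed velocities}. Let $D(t):=\int_0^t|v_h-\hat v|$, with $D:=0$ for $t<0$, and let $a:=hW+\kappa\|\dot\phi-\psi\|_1$. By \eqref{G},
\begin{equation}\label{fdiff}
|f^i-\hat f(t)|\le\kappa|w^i-\hat v^\psi(\tau(t))|+K\big(h+D(t_i)\big)\quad\mbox{a.e.\ on }(t_i,t_{i+1}).
\end{equation}
For $i\ge1$, let $\hat w^i$ be the mean of $\hat v^\psi$ over $[\tau(t_{i-1}),\tau(t_i)]$. This interval has length at least $ch$, and $w^i$ is the mean of $\dot x_h$ over it. Hence, for $1\le k\le m$,
$$
h\sum_{1\le i<k}|w^i-\hat w^i|\le\frac1c\big(D(\tau(t_k))+\|\dot\phi-\psi\|_1\big).
$$
For $t\in(t_i,t_{i+1})$, the difference $|\hat w^i-\hat v^\psi(\tau(t))|$ is at most the variation of $\hat v^\psi$ on $(\tau(t_{i-1}),\tau(t_{i+1}))$. These variations add up to at most $2\var\hat v^\psi$. Integrate \eqref{fdiff}, noting that the cell $i=0$ contributes $O(h)$. With Lemma~\ref{bv} and \eqref{consist}, this yields
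\begin{equation}\label{fsum}
h\sum_{i<k}|f^i-\hat f^i|\le\frac\kappa cD(\tau(t_k))+K\int_0^{t_k}D+Ka.
\end{equation}

{\bf Step~4:} {\em The error estimate}. Apply Lemma~\ref{key} with $s=0$ to $x^i$ and $\hat x(t_i)$. Since $|x^i-\hat x(t_i)|\le D(t_i)$, estimates \eqref{consist} and \eqref{fsum} give
$$
D(t)\le\theta D(\tau(t))+K\int_0^tD+Ka
$$
at all mesh points. The right side is nondecreasing, and $D$ grows by at most $2Mh$ on a cell. So the inequality holds on $I$ with a larger $K$, and Lemma~\ref{gron} gives $\|v_h-\hat v\|_1\le Ka$. Compare $\hat v=v_{u_h,\psi}$ with $\dot\ox=v_{\ou,\dot\phi}$ by \eqref{dep2}, and take the infimum over $\psi$. This proves (ii).

{\bf Step~5:} {\em Convergence}. Let $A_h\ou$ be the step function of cell averages of $\ou$, and choose $u_h(t)$ to be a point of $U$ nearest to $A_h\ou(t)$, the same throughout each cell. Then $|u_h-\ou|\le2|A_h\ou-\ou|$, which tends to zero a.e.\ and in $L^p$. For any discrete control, subadditivity of $\omega$ gives
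$$
h\Sigma(u_h)=\int_h^T\omega(|u_h(t)-u_h(t-h)|)\,dt\le2\int_0^T\omega(|u_h-\ou|)+\int_h^T\omega(|\ou(t)-\ou(t-h)|)\,dt.
$$
If $u_h\to\ou$ in $L^1$, both integrals on the right tend to zero by Jensen's inequality and continuity of translations in $L^1$. Now (iii) follows from \eqref{error} and $\|\dot x_h-\dot\ox\|_p^p\le(2M)^{p-1}\|\dot x_h-\dot\ox\|_1$. In the setting of (iv), with $\omega(s)=s$ and the controls just chosen, both integrals are $O(h)$, and so is $\kappa e_\phi(h)$. \qed

\medskip
In \cite[Theorem~3.3]{source}, the discrete arcs pass through the points $\ox(t_i)$, at the price of error terms tending to zero in $L^2$. Our arcs only pass near these points, and for measurable controls this is unavoidable. Take $C=[0,\infty)$, $g=u$, $U=[-1,1]$, and a closed set $F\subset I$ of positive measure containing no mesh point. Then $\ox:=d_F$ is feasible for the control $\ou$ equal to $-1$ on $F$ and to $\dot\ox$ elsewhere. All the cones $N_C(\ox(t_i))$ are trivial. So for interpolating arcs and $u_h\to\ou$, the error terms converge to the characteristic function of $F$.

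\section{Discrete Approximations of Local Minimizers without Relaxation}

Consider the Mayer problem of minimizing $\varphi(x(T))$ over the feasible pairs of $(\mathcal P)$. For a feasible pair $(\ox,\ou)$, write $\E[x,u]:=\|\dot x-\dot\ox\|_2^2+\|u-\ou\|_2^2$. The following notion is the unrelaxed one of \cite{cmn,source}.

\begin{defi}\label{loc}
The pair $(\ox,\ou)$ is a $W^{1,2}\times L^2$-local minimizer if, for some $\e>0$, every feasible pair with $\E[x,u]<\e$ satisfies $\varphi(x(T))\ge\varphi(\ox(T))$.
\end{defi}

Let $h_m:=T/2^m$, and fix positive integers $q_m$ and a number $\eta>0$. Problem $(\mathcal P_m)$ is
$$
\mbox{minimize }\ \varphi(x(T))+\E[x,u]\quad\mbox{subject to }\ \E[x,u]\le\eta.
$$
Here $u$ is a discrete control of step $h_m$ that is constant on each block $[jq_mh_m,(j+1)q_mh_m)\cap I$, and $x$ is its discrete trajectory. The cost in \cite{source} has one more penalty, which compares difference quotients of $x(t-\delta(t))$ with $\dot\ox(t-\delta(t))$. We omit it. The chain rule produces a factor $1-\dot\delta(t)$, so that penalty need not tend to zero when the delay varies.

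\begin{theor}\label{opt}
Under the standing assumptions, let $(\ox,\ou)$ be a $W^{1,2}\times L^2$-local minimizer, and let $\varphi$ be continuous around $\ox(T)$. Suppose that $q_mh_m\to0$ and that either $\kappa=0$ or $q_m\to\infty$. Then, for every sufficiently small $\eta>0$, problems $(\mathcal P_m)$ have optimal solutions for large $m$, and any sequence $(\ox_m,\ou_m)$ of them converges to $(\ox,\ou)$ strongly in $W^{1,2}\times L^2$.
\end{theor}
{\bf Proof.} Let $O$ be a closed ball around $\ox(T)$ on which $\varphi$ is continuous. Choose $\eta$ so small that $\E[x,u]\le\eta$ implies
$$
x(T)\in O,\qquad x^u(T)\in O,\qquad\E[x^u,u]<\e
$$
for discrete pairs $(x,u)$. This is possible because $|x(T)-\ox(T)|\le\sqrt{T\eta}$, while \eqref{dep} and Jensen's inequality give $\|\dot x^u-\dot\ox\|_2^2\le K\omega(\sqrt{\eta/T})$.

Choose controls as in Step~5 above, averaging over blocks. By Theorem~\ref{main}(iii), the resulting pairs have $\E\to0$. Thus $(\mathcal P_m)$ is feasible for large $m$, and its value $J_m$ satisfies $\limsup J_m\le\varphi(\ox(T))$. Discrete trajectories depend continuously on the finitely many control values, so the minimum is attained by compactness.

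Let $\hat x_m$ be the solution of $(\mathcal P)$ for the control $\ou_m$. We claim that $\|\hat x_m-\ox_m\|_\infty\to0$. If $q_m\to\infty$, this follows from \eqref{error} for the feasible pair $(\hat x_m,\ou_m)$, since $h_m\Sigma(\ou_m)\le T\omega(\operatorname{diam}U)/q_m$. If $\kappa=0$, put $y(t):=\max_{[0,t]}|\hat x_m-\ox_m|^2$. Then \eqref{half} and \eqref{G} give $y(t)\le K(h_m+\int_0^ty)$, and so $y(T)\le Kh_m$.

Local minimality gives $\varphi(\hat x_m(T))\ge\varphi(\ox(T))$. By uniform continuity of $\varphi$ on $O$,
$$
\E[\ox_m,\ou_m]=J_m-\varphi(\ox_m(T))\le J_m-\varphi(\ox(T))+o(1)\le o(1).\eqno\qedsymbol
$$

For $\kappa=0$ one may take $q_m=1$, as in \cite{source}. For neutral systems the two time scales are needed, even with a constant delay.

\begin{prop}
Let $\kappa>0$, and suppose that $q_m$ does not tend to infinity. There is a problem with a linear cost, satisfying the standing assumptions with this $\kappa$, and a global minimizer of it for which the conclusion of Theorem~{\rm\ref{opt}} fails for every $\eta>0$.
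\end{prop}
{\bf Proof.} Pass to a subsequence with $q_m=q$. Take $T=2$, $\tau(t)=t-1$, $\phi=0$, and
$$
C=\{x\in\R^2\mid x_1\ge0\},\quad U=\{-\sqrt2,1\},\quad g=\big(u,\ \kappa\,d_{U\cup\{0\}}(w_1)\big),\quad\varphi(x)=-Ax_2.
$$
Every feasible pair has $\dot x_1\in U\cup\{0\}$ a.e., and hence $x_2\equiv0$. So $(\ox,\ou)\equiv(0,-\sqrt2)$ is optimal.

Fix $s\in(0,1/2)$ with $(8+\kappa^2)s\le\eta$. On each of the first $k:=\lfloor s/(2qh_m)\rfloor$ pairs of blocks, use the value $1$ and then $-\sqrt2$; afterwards use $\ou$. On each such pair, the first discrete coordinate rises to $qh_m$ and returns to zero. In the step where it reaches zero, its velocity is $\sqrt2\lfloor q/\sqrt2\rfloor-q\in(-\sqrt2,0)$, at a distance $\nu\in(0,1)$ from $U\cup\{0\}$. All its other velocities lie in $U\cup\{0\}$.

The delay is a multiple of $h_m$, so $x_2(2)=\kappa\nu kh_m\to\kappa\nu s/(2q)$. Also $\E\le(2+\kappa^2+(1+\sqrt2)^2)s\le(8+\kappa^2)s$. With $A:=2q(9+\kappa^2)/(\kappa\nu)$, we get $\limsup J_m\le-s$. Convergence to $(\ox,\ou)$ would force $J_m\to0$. \qed

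\section{Sharpness of the Stability Threshold}

We now show that the constant in (H5) cannot be improved and that convexity cannot replace (C2).

\begin{theor}\label{sharp}
Let $0<c<1$ and $\kappa>0$, and suppose that one of the following holds.

{\bf(a)} {\rm(C1)} and {\rm(C2)} are satisfied, and the tangent cone $\K$ to $C(0)$ at a boundary point $x_0$ has nonempty interior and satisfies $\kappa(1+\Lambda(\K))>c$.

{\bf(b)} $C(t)\equiv\K:=\{x\in\R^3\mid x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and $x_0=0$.

\noindent Then, after shortening $I$ if necessary, there are Lipschitz data $g,\delta,\tau$, independent of $u$ and satisfying {\rm(H2)--(H4)} with these $\kappa$ and $c$, for which $(\mathcal P)$ with $\phi\equiv x_0$ has two distinct solutions of class $C^{1,1}$ on $I$. Moreover, $\tau(t)<t$ for all $t>0$. At least one of the two solutions is not the limit of the discrete trajectories as $h\to0$.
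\end{theor}

In particular, let $C(t)\equiv C$ satisfy (C1) and (C2) and be the closure of its interior. Then (a) holds at some point whenever $\kappa(1+\Lambda)>c$. So, for $c<1$, the threshold value of $\kappa$ is exactly $c/(1+\Lambda)$. It equals $c/2$ for smooth domains and $c/(1+\sqrt n)$ for the orthant.

\medskip\noindent
{\bf Proof.} A {\em merging pair} consists of continuous curves $a,\tilde a:[0,1]\to\K$ and normals $\nu\in N_\K(a)$, $\tilde\nu\in N_\K(\tilde a)$, all piecewise smooth with finitely many pieces, such that
$$
\dot a+\nu=\dot{\tilde a}+\tilde\nu,\qquad|\tilde a(0)-a(0)|=1,\qquad\tilde a(1)=a(1).
$$
Its {\em gain} is $H:=\int_0^1|\dot{\tilde a}-\dot a|\ge1$. A smooth increasing change of time preserves these properties and the gain, provided that the normals are multiplied by its derivative.

{\bf Step~1:} {\em There is a merging pair with $\kappa(1+H)>c$}. In case (b), take $a\equiv0$ and
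$$
\tilde a(s):=\frac{1-s}{\sqrt2}(\cos ks,\sin ks,1),\qquad\tilde\nu(s):=\frac{k^2}{4\sqrt2}(\cos ks,\sin ks,-1),\qquad\nu:=\dot{\tilde a}+\tilde\nu.
$$
The third component of $\sqrt2\nu$ is $-(k^2/4+1)$. The first two have squared norm $(k^2/4-1)^2+k^2(1-s)^2\le(k^2/4+1)^2$. Thus $\nu\in-\K=N_\K(0)$, and $H\ge k/(2\sqrt2)$ is as large as we wish.

In case (a), choose a chain with $|z_0|=1$ and length greater than $\max\{0,c/\kappa-1\}$. After removing a component and renormalizing, $z_0$ is orthogonal to the lineality space of $\K$. That space is a face, so we can prolong the chain to end at zero. By convexity, two pairs of points of $\K$ with the same difference are joined by a common straight motion with zero normals. It therefore suffices to change a given difference $z$ into $Q_Fz$, for a proper face $F$, starting from a position of our choice.

Take $y_F$ in the relative interior of $F$. The tangent cone to $\K$ at $y_F$ is an orthogonal sum $\K_F=\spn F\oplus\K'$ with $\K'$ pointed. Pick $f\perp\spn F$ with $\langle f,y\rangle\le-|y|$ on $\K'$. Along a solution of $\dot x\in-N_{\K_F}(x)+f$, the component $Q_Fx$ is constant, while $y:=x-Q_Fx$ satisfies $\frac12\frac d{dt}|y|^2=\langle f,y\rangle\le-|y|$. So $y$ vanishes in finite time. The velocity is BV by Lemma~\ref{cont}. It also equals $Q_{F'}f$ a.e.\ on the set where $x$ lies in the relative interior of a face $F'$ of $\K_F$. Having finitely many values, it is a step function.

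Since $\K_F$ has interior points, two such solutions can start with difference $z$. They end with difference $Q_Fz$. Translate both by a large multiple of $y_F$. They then stay in an open set where $\K$ and $\K_F$ coincide, so they solve the same inclusion for $\K$. Concatenation gives a merging pair whose gain is at least the length of the chain.

{\bf Step~2:} {\em The delay}. The inequality $\kappa(1+H)>c$ implies $H\sum_{j\ge1}(\kappa/c)^j>1$. So there are an integer $J\ge1$ and $\lambda>1$ with
\begin{equation}\label{balance}
H\sum_{j=1}^J\Big(\frac\kappa{c\lambda}\Big)^j=1.
\end{equation}
Choose $\rho\in[c,1)$ with $\lambda\rho^2\ge1$, and define $\alpha\ge2$ by $\rho^\alpha=1/\lambda$. Tile $(0,\infty)$ by intervals $B_{k,j}$ of length $\rho^{k+j}c^{-j}$, where $k\in\mathbb Z$ and $0\le j\le J$, ordered from left to right as
$$
\dots,\ B_{k+1,0},\ B_{k,J},\ \dots,\ B_{k,1},\ B_{k,0},\ B_{k-1,J},\ \dots
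$$
Then $B_{k+1,j}=\rho B_{k,j}$. Let $\tau$ map each interval affinely and increasingly onto the one lying $J$ places to its left, and let $\tau(0):=0$. For $j\ge1$ it maps $B_{k,j}$ onto $B_{k+1,j-1}$ with slope $c$. It maps $B_{k,0}$ onto $B_{k,J}$ with slope $(\rho/c)^J\ge1$. Thus $\tau$ is Lipschitz, $\dot\tau\ge c$, and $0<\tau(t)<t$ for $t>0$.

{\bf Step~3:} {\em Two motions in the cone}. Prolong the merging pair by a common straight motion so that it ends at $\lambda a(0)$. Reparametrize it on $[0,1]$ by a smooth time change whose derivative vanishes at all breakpoints and at both ends. Now $\dot a,\dot{\tilde a},\nu,\tilde\nu$ are Lipschitz and vanish at $0$ and $1$. Put $e:=\tilde a(0)-a(0)$.

We define curves $X,\tilde X$ with normals $\xi,\tilde\xi$, and write $Z:=\tilde X-X$. On $B_{k,0}$, use the merging pair multiplied by $\lambda^{-k}$, with an affine change of time. On $B_{k,J}\cup\dots\cup B_{k,1}$, let $X\equiv\lambda^{-k}a(0)$ and $\xi=\tilde\xi=0$, and let $\tilde X$ start from $\lambda^{-k}a(0)$ with velocity
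$$
\dot{\tilde X}(t):=\kappa|\dot Z(\tau(t))|\,e.
$$
This defines the velocity by induction on $j$. We have $\int_{B_{k,j}}|\dot Z|=(\kappa/c)^j\lambda^{-k-j}H$, and by \eqref{balance} the sum of these integrals over $1\le j\le J$ is $\lambda^{-k}$. So $\tilde X$ runs along a segment in $\K$ and arrives at $\lambda^{-k}\tilde a(0)$ when $B_{k,0}$ begins. At the end of $B_{k,0}$, both curves are at $\lambda^{-(k-1)}a(0)$. Hence they are continuous, and
\begin{equation}\label{feedback}
|\dot Z+\tilde\xi-\xi|(t)\le\kappa|\dot Z(\tau(t))|\quad\mbox{for all }t>0.
\end{equation}

The functions $\dot X,\dot{\tilde X},\xi,\tilde\xi$ vanish at the ends of each $B_{k,j}$ and have Lipschitz constants $O((\lambda\rho^2)^{-k})$ there. Extended by zero at $t=0$, they are Lipschitz on $[0,1]$. By construction $X(\rho t)=\rho^\alpha X(t)$ and $\xi(\rho t)=\rho^{\alpha-1}\xi(t)$, and likewise for $\tilde X,\tilde\xi$. So the curves are $O(t^\alpha)$, while their velocities and normals are $O(t^{\alpha-1})$.

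Choose $0<s_1<s_2$ with $\rho s_2<s_1$ and $Z\ne0$ on $[s_1,s_2]$. Let $\vartheta$ equal $\rho s_1$ on $[\rho s_2,s_1]$ and increase affinely to $s_1$ on $[s_1,s_2]$. Extend it by $\vartheta(\rho t)=\rho\vartheta(t)$. Then $\vartheta$ is Lipschitz, $0\le\vartheta(t)\le t$, and $Z(t)$ and $Z(\vartheta(t))$ never vanish together for $t>0$. By compactness and scaling,
\begin{equation}\label{lower}
t^\alpha\le K\big(|Z(t)|+|Z(\vartheta(t))|\big).
\end{equation}

{\bf Step~4:} {\em Return to $C(t)$}. Let $\Psi$ be the chart at $(0,x_0)$; in case (b) take $\Psi(t,x)=x$. On a short interval $I$, the implicit function theorem gives $C^{1,1}$ curves $x,\tilde x$ in $C(t)$, starting at $x_0$, with $\Psi(t,x)=X$ and $\Psi(t,\tilde x)=\tilde X$. By \eqref{chart}, they solve the undelayed process with the Lipschitz perturbations
$$
f:=\dot x+\nabla_x\Psi(t,x)^\top\xi,\qquad\tilde f:=\dot{\tilde x}+\nabla_x\Psi(t,\tilde x)^\top\tilde\xi.
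$$
Along both curves $\nabla_x\Psi={\rm Id}+O(t)$. Hence $z:=\tilde x-x$ satisfies $|Z|\le K|z|$ and $\dot z=\dot Z+O(t^\alpha)$, and we have $\tilde f-f=\dot Z+\tilde\xi-\xi+O(t^\alpha)$. By \eqref{feedback} and \eqref{lower}, there is $K_1$ with
$$
|\tilde f(t)-f(t)|\le\kappa|\dot z(\tau(t))|+K_1|z(t)|+K_1|z(\vartheta(t))|.
$$
Let $\pi(v,s)$ be the projection of $v$ onto $s\B$; it is $1$-Lipschitz in each variable. Set $\Delta:=T$, $\delta(t):=t-\vartheta(t)$, and
$$
g(t,y_1,y_2,w):=f(t)+\pi\Big(\tilde f(t)-f(t),\ \kappa|w-\dot x(\tau(t))|+K_1|y_1-x(t)|+K_1|y_2-x(\vartheta(t))|\Big).
$$
This mapping is bounded and Lipschitz, with constant $\kappa$ in $w$. It equals $f$ along $x$ and $\tilde f$ along $\tilde x$, so both curves solve $(\mathcal P)$. The scheme has only one trajectory for each small $h$, and so it cannot converge to both. \qed

\section{Conclusions}

For locally polyhedral prox-regular moving sets and Lipschitzian data, every feasible pair of $(\mathcal P)$ is a strong limit of exact discrete pairs if the velocity delay is positive or $\kappa(1+\Lambda)<c$. Under the same conditions, local minimizers of a continuous Mayer cost are approximated without relaxation, with a coarser control mesh when $\kappa>0$. The threshold is exact for $c<1$ and fixed sets that are closures of their interiors.

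We have not settled the equality case $\kappa(1+\Lambda)=c$, sharpness for $c=1$, or velocity delays that depend on the state. Assumption (C2) also excludes some sets allowed, in the absence of delayed velocities, in \cite{cao2} and in the existence theorem of \cite{source}. Theorem~\ref{sharp}(b) shows that some geometric restriction is necessary once the velocity delay can vanish.

\begin{thebibliography}{99}
\bibitem{bhm} A. Bouach, T. Haddad and B. S. Mordukhovich, Optimal control of nonconvex integro-differential sweeping processes, J. Differential Equations 329 (2022), 255--317.
\bibitem{bks} M. Brokate, P. Krej\v c\'i and H. Schnabel, On uniqueness in evolution quasivariational inequalities, J. Convex Anal. 11 (2004), 111--130.
\bibitem{cao1} T. H. Cao, B. S. Mordukhovich, D. Nguyen, T. Nguyen and N. N. Thieu, Optimal control of nonconvex sweeping processes with variable time via finite-difference approximations, arXiv:2503.00667.
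\bibitem{cao2} T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.
\bibitem{cmn} G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, arXiv:1808.04041.
\bibitem{desch} W. Desch, Local Lipschitz continuity of the stop operator, Appl. Math. 43 (1998), 461--477.
\bibitem{dt} W. Desch and J. Turi, The stop operator related to a convex polyhedron, J. Differential Equations 157 (1999), 329--347.
\bibitem{ET} J. F. Edmond and L. Thibault, Relaxation of an optimal control problem involving a perturbed sweeping process, Math. Program. 104 (2005), 347--373.
\bibitem{gtv} M. Godoy, M. Torres-Valdebenito and E. Vilches, A fixed-point approach to history-dependent sweeping processes, arXiv:2412.19210.
\bibitem{gt} C. S. G\"unt\"urk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, preprint, 2019.
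\bibitem{kv} P. Krej\v c\'i and A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, Z. Anal. Anwend. 20 (2001), 817--844.
\bibitem{source} B. Mordukhovich, D. Nguyen, T. Nguyen, N. Ortiz-Robinson and V. R\'ios, Well-posedness and stability of discrete approximations for controlled sweeping processes with time delay, arXiv:2409.20404.
\bibitem{mw} B. S. Mordukhovich and L. Wang, Optimal control of neutral functional-differential inclusions, SIAM J. Control Optim. 43 (2004), 111--136.
\bibitem{moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977), 347--374.
\bibitem{prt} R. A. Poliquin, R. T. Rockafellar and L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000), 5231--5249.
\bibitem{rw} R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, Berlin, 1998.
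\end{thebibliography}
\end{document}
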